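# A Note on the Gain from Describing Codewords on Multiple-Access Channels with Strictly-Causal State Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the IID state of a multiple-access channel is known strictly causally, the transmitters can describe past states to the receiver. Lapidoth and Steinberg showed that descriptions that also depend on past codewords can give strictly larger inner bounds. We determine how much larger, for finite alphabets and no cost constraints. For the two-user bounds in their original form, the ratio is unbounded. Once coded time-sharing is allowed, the worst-case ratio for a common state is exactly $3$. It is $2K-1$ for the direct extension of the bounds to $K$ transmitters. The sum rate never improves.

For $K$ independent states, one per transmitter, the worst-case ratio with coded time-sharing is exactly $2^{K-1}$. It is approached with binary inputs, at a point where the bound of Li, Simeone, and Yener meets the boundary of the capacity region. With larger alphabets, the constants of both scenarios remain sharp against all multi-letter versions of the codeword-independent bounds.

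## I. Introduction

State information that reaches the encoders of a multiple-access channel (MAC) one symbol late can enlarge the capacity region, even if the state is independent and identically distributed (IID) [2], [3]. The inner bounds for this problem come from Block-Markov schemes in which each block carries a description of the state of the previous block.

These bounds are of two kinds. In [2] and [3], the test channel that produces a description sees only the state. We call such descriptions *blind*. In [1], for a common state, and in [4], for independent states, a transmitter's test channel also sees the codeword that it sent. We call such descriptions *aware*.

Lapidoth and Steinberg [1] showed that each aware bound can be strictly larger than its blind counterpart, and thereby settled a conjecture of [4]; see also [5], [6]. Codeword-dependent descriptions were later used for the MAC with degraded message sets [7]. To our knowledge, the size of the gain has not been bounded.

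This note finds the worst-case gain. We first show that it is unbounded for the bounds as stated in [1], because they lack coded time-sharing. (Time-sharing is known to help compress-and-forward in other settings [8].) With coded time-sharing, the worst-case ratio of the aware bound to the blind bound is as follows.

| Scenario | Whole region | Largest individual rate | Largest sum rate |
|---|---|---|---|
| Common state | $2K-1$ | $2$ | $1$ |
| Independent states | $2^{K-1}$ | $2^{K-1}$ | $1$ |

The last entry of the second row reflects the known fact that independent states leave the sum capacity unchanged [3]. Our examples build on a device from [1, Example 1]: an input selects which part of the state acts on the channel.

Throughout, $K\ge2$, all alphabets are finite, there are no cost constraints, and logarithms are binary. We write $[K]=\{1,\dots,K\}$ and $R(J)=\sum_{k\in J}R_k$, and $\mathbf 1_k$ is the $k$-th unit vector. Subscripts such as $J$, $<k$, and $-k$ select subtuples, with $-k$ meaning all indices but $k$. Boldface letters denote $n$-sequences, and $h$ is the binary entropy function. Constants in $O(\cdot)$ depend only on $K$.

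The *$n$-letter version* of a region is $1/n$ times that region for the channel consisting of $n$ independent uses.

### A. The Single-State Scenario

A memoryless channel $P_{Y|W,X}$ has inputs $X=(X_1,\dots,X_K)$ and an IID state $W$. The messages are independent and uniform. The time-$i$ input of Transmitter $k$ is a function of its message and of $W^{i-1}$. The receiver sees only the outputs, and achievability refers to the average probability of error.

### B. The Multi-State Scenario

Here the channel is $P_{Y|S,X}$, where $S=(S_1,\dots,S_K)$ has independent components and is IID over time. The time-$i$ input of Transmitter $k$ is a function of its message and of $S_k^{i-1}$. For $K=2$ this is the double-state scenario of [1].

## II. The Single-State Scenario

Consider joint distributions of the form

$$P_QP_{U|Q}P_WP_{V_0|W,Q}\Big(\prod_{k=1}^K P_{X_k|U,Q}P_{V_k|W,X_k,Q}\Big)P_{Y|W,X},\tag{1}$$

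and write $V=(V_0,\dots,V_K)$. The blind region $\mathcal R^{\rm com}_{\rm bl}$ consists of the $R\ge0$ that satisfy, for some such distribution,

$$R(J)\le I(X_J;Y|X_{J^c},U,V_0,Q),\qquad J\subseteq[K],\tag{2a}$$

$$R([K])\le I(X,V_0;Y|Q)-I(V_0;W|Q).\tag{2b}$$

The right-hand side (RHS) of (2b) equals $I(X;Y|Q)-I(V_0;W|X,Y,Q)$.

The aware region $\mathcal R^{\rm com}_{\rm aw}$ consists of the $R\geq0$ for which some distribution (1) and some $\rho_0,\dots,\rho_K\ge0$ satisfy

$$R(J)+\rho(J)\le I(X_J;Y,V|X_{J^c},U,Q),\qquad J\subseteq[K],\tag{3a}$$

$$R([K])+\rho([0:K])\le I(X;Y,V|Q),\tag{3b}$$

$$\rho(J)\ge I(X_{J\setminus\{0\}},W;V_J|V_{[0:K]\setminus J},Y,Q),\qquad J\subseteq[0:K].\tag{3c}$$

For $K=2$ and constant $Q$, these are the inequalities of Theorems 1 and 2 of [1]. For $K>2$ they are the direct extensions, which we compare as defined here. Both regions are convex and closed under decreasing a rate. We usually omit the conditioning on $Q$.

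The first example shows why $Q$ is needed for a finite ratio.

**Example 1.** Let $K=2$, let the inputs be binary, and let $W=(W[0],W[1])$ consist of two IID fair bits. The channel draws $G\sim\text{Bernoulli}(\epsilon)$, with $0<\epsilon<1$, and produces

$$Y=\big(G,\;W[X_2]\oplus GX_1,\;GX_2\big).$$

With constant $Q$, the pair $(\epsilon,0)$ satisfies (3), whereas (2) forces $R_1\le\epsilon^2\log(\mathrm e/\epsilon)$. The latter bound also holds on the convex hull.

*Proof.* Take IID fair inputs and $V_2=W[X_2]$, with $U,V_0,V_1$ constant. Set $\rho_0=\rho_1=0$ and $\rho_2=H(V_2|Y)=\epsilon$. Then (3c) holds. The RHS of (3a) is $\epsilon|J|$ and that of (3b) is $2\epsilon$, so $(\epsilon,0)$ satisfies (3).

Now suppose that (2) holds with constant $Q$. Put $c=I(V_0;W)$ and $\pi=\min_x\Pr[X_2=x]$. Since $I(V_0;W[0])+I(V_0;W[1])\le c$,

$$I(V_0;W[X_2]\,|\,X_2)\le(1-\pi)c.$$

Hence (2a) gives $R_1\le\epsilon c$, and $I(V_0;W|X,Y)\ge\pi c$. Also $I(X;Y)=\epsilon h(\pi)$, so (2b) gives $R_1\le\epsilon h(\pi)-\pi R_1/\epsilon$. That is,

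$$R_1\le\epsilon^2h(\pi)/(\pi+\epsilon).$$

By Gibbs' inequality, $h(\pi)\le\pi\log(1/\epsilon)+\log(1+\epsilon)\le(\pi+\epsilon)\log(\mathrm e/\epsilon)$. ∎

With $Q$, the gain is bounded.

**Theorem 1.** *In the single-state scenario:*

*(a) For every channel,*

$$\mathcal R^{\rm com}_{\rm bl}\subseteq\mathcal R^{\rm com}_{\rm aw}\subseteq(2K-1)\,\mathcal R^{\rm com}_{\rm bl}.$$

*(b) The sum rate has the same supremum over the two regions. The supremum of each $R_k$ over the aware region is at most twice its supremum over the blind region.*

*(c) The constants $2K-1$ and $2$ cannot be reduced, even if the blind region is replaced by the closed convex hull of all its $n$-letter versions.*

*Proof of (a) and (b).* For the first inclusion, take $V_1,\dots,V_K$ constant, $\rho_0=I(W;V_0|Y)$, and all other $\rho_k$ zero, as in [1].

Now let $R$ satisfy (3). We eliminate the $\rho_k$ by the computation used for Lemmas 1 and 2 of [1]. Below, $J^c=[K]\setminus J$. Given $(X_{J^c},U)$, the inputs $X_J$ are independent of $(V_0,V_{J^c})$. The RHS of (3a) is therefore

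$$I(X_J;Y|X_{J^c},U,V_0,V_{J^c})+I(X_J;V_J|X_{J^c},U,V_0,V_{J^c},Y).$$

The second term is at most $H(V_J|V_0,V_{J^c},Y)-H(V_J|X_J,W)$, which is the RHS of (3c). Thus

$$R(J)\le I(X_J;Y|X_{J^c},U,V_0,V_{J^c}).\tag{4}$$

Subtracting (3c) for $J=[0:K]$ from (3b) gives

$$R([K])\le I(X;Y)-w,\qquad w:=I(V;W|X,Y).\tag{5}$$

*The sum rate.* The tuple with components $I(X_k;Y|X_{<k},U,V_0)$ satisfies (2a). By (4) with $J=[K]$, its sum is at least $R([K])$. Scale it down to a tuple $R'$ with $R'([K])=R([K])$. Since $I(V_0;W|X,Y)\le w$, (5) shows that $R'$ satisfies (2b). So $R'\in\mathcal R^{\rm com}_{\rm bl}$.

*The individual rates.* Fix $k$, and time-share equally between two blind distributions.

In the first, the time-sharing variable is $(Q,U,X_{-k})$ and the common description is $(V_0,(V_l)_{l\in[K]\setminus\{k\}})$. This description is generated from $W$ and the time-sharing variable, as required. By (4), the RHS of (2a) is at least $R_k$ whenever $k\in J$. The RHS of (2b) is at least $-w$.

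In the second, the time-sharing variable is $Q$, the cooperation variable $U$ is replaced by $X$, and there is no description. By (5), the RHS of (2b) is at least $R_k+w$.

Averaging shows that $\frac12R_k\mathbf 1_k\in\mathcal R^{\rm com}_{\rm bl}$. This proves (b).

*The region.* Some $l$ has $R'_l\ge R_l$, so $R_l\mathbf 1_l\in\mathcal R^{\rm com}_{\rm bl}$. Give this point weight $1/(2K-1)$, and give each point $\frac12R_k\mathbf 1_k$ with $k\ne l$ weight $2/(2K-1)$. The mixture is $R/(2K-1)$. ∎

For (c), we construct a channel on which a blind description helps a transmitter only while the inputs of all earlier transmitters are nearly fixed.

**The ladder channel.** Fix an integer $L\ge2$ and put $m_k=L^{2(K-k)+1}$. The input $X_k\in\mathcal X_k$ includes an $m_k$-bit word $D_k$.

The state consists of tables $S_j$ of IID fair bits. The table index $j$ ranges over $[0:K-1]$ in this section and over $[1:K-1]$ in the next. Table $S_j$ has one row $S_j[x]$ of $r_j$ bits for each $x\in\mathcal X_j$. Table $S_0$ has a single row, and $X_0$ is a constant. Each $r_j$ is a power of $L$ with $r_j\ge Lm_{j+1}$, so

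$$\sum_{l>j}m_l\le2r_j/L.\tag{6}$$

For each $j<k$, cut the row $S_j[X_j]$ into $r_j/m_k$ segments of $m_k$ bits. The channel independently draws a uniform segment index $A_{jk}$, and $N_{jk}$ denotes the selected segment. The receiver sees $A=(A_{jk})$ and

$$Y_k=D_k\oplus\bigoplus_{j<k}N_{jk},\qquad k\in[K].$$

**Lemma 1.** *Consider $n$ uses of the ladder channel, with auxiliary variables $U$ and $V$ such that $(U,\mathbf X)$, $(\mathbf S,V)$, and $\mathbf A$ are independent. Put $\delta=L^{-2K}$ and*

$$\alpha_k=\frac{I(\mathbf X_k;\mathbf Y_{\le k}|\mathbf X_{-k},U,V,\mathbf A)}{nm_k},\qquad c_j=\frac{I(\mathbf S_j;V|\mathbf S_{-j})}{nr_j}.$$

*There exist numbers $0\le t_k\le s_k$, $k\in[K]$, with $\sum_ks_k=1$, such that*

$$\alpha_k\le t_k+\delta\sum_jc_j+O\Big(\frac{\log L}{L}\Big),\tag{7a}$$

$$\sum_{k>j}t_k\le c_j\quad\text{for every table }j,\tag{7b}$$

$$H(\mathbf X_1)\le n\big(s_1\log|\mathcal X_1|+\log(1+1/\delta)\big).\tag{7c}$$

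*Proof.* Call $x\in\mathcal X_k$ *heavy* at time $i$ if $k<K$ and $\Pr[X_{k,i}=x]\ge\delta$, and *light* otherwise. Let $\Theta_{k,i}$ equal $X_{k,i}$ if this symbol is heavy, and $\star$ otherwise. It takes at most $1+1/\delta$ values. Let $F_i$ be the least $k\ge1$ for which $X_{k,i}$ is light. Define

$$\gamma_{j,i}(x)=\frac1{r_j}I(S_{j,i}[x];V|S_j^{i-1},\mathbf S_{-j})\in[0,1],\qquad \Gamma_{k,i}=\min_{j<k}\gamma_{j,i}(X_{j,i}),$$

where an empty minimum is $1$. The rows are independent, so

$$\sum_i\sum_x\gamma_{j,i}(x)\le nc_j.\tag{8}$$

Set

$$s_k=\frac1n\sum_i\Pr[F_i=k],\qquad t_k=\frac1n\sum_i\mathsf E\big[1\{F_i=k\}\,\Gamma_{k,i}\big].$$

Then (7b) follows from (8). Inequality (7c) follows from $H(X_{1,i})\le H(\Theta_{1,i})+\Pr[F_i=1]\log|\mathcal X_1|$.

To prove (7a), fix $k$. Let $\Omega$ comprise $\boldsymbol\Theta_k$, $\mathbf X_{-k}$, $U$, and all the segment indices except $(\mathbf A_{jk})_{j<k}$. Then

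$$nm_k\alpha_k\le n\log(1+1/\delta)+I(\mathbf X_k;\mathbf Y_{\le k}|\Omega,V,\mathbf A).\tag{9}$$

Condition on a value of $\Omega$. This fixes the addresses $x_{j,i}$ for $j<k$, the set $T$ of times at which $X_{k,i}$ is light, and $X_{k,i}$ for $i\notin T$. The variables $\mathbf X_k$, $(\mathbf S,V)$, and $(\mathbf A_{jk})_{j<k}$ remain independent, and the laws of the last two are unchanged. Write $N_i=\bigoplus_{j<k}N_{jk,i}$, and let

$$A_T=(A_{jk,i})_{j<k,\,i\in T},\qquad\Lambda=\big(\mathbf Y_{<k},(A_{jk,i},N_{jk,i})_{j<k,\,i\notin T}\big).$$

The triple $(V,\Lambda,A_T)$ is independent of $\mathbf X_k$ and determines $Y_{k,i}$ for $i\notin T$. So, for this value of $\Omega$, the last term of (9) is at most

$$|T|m_k-H(N_T|V,\Lambda,A_T)=\sum_{i\in T}\Delta_i,$$

where $\Delta_i=m_k-H(N_i|N_{T\cap[i-1]},V,\Lambda,A_T)$.

Fix $i\in T$ and $j<k$, and put $C=(V,\Lambda,S_j^{i-1},\mathbf S_{-j})$. The pair $(C,A_T)$ determines $N_{T\cap[i-1]}$ and every summand of $N_i$ except $N_{jk,i}$. Moreover, $A_T$ is independent of $(C,\mathbf S)$. The segments of a row are independent, so the usual random-access bound (cf. [9]) gives

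$$\Delta_i\le m_k-H(N_{jk,i}|C,A_T)\le\frac{m_k}{r_j}\,I(S_{j,i}[x_{j,i}];C).$$

By the chain rule,

$$\Delta_i\le m_k\gamma_{j,i}(x_{j,i})+\frac{m_k}{r_j}\,I(S_{j,i};\Lambda|V,S_j^{i-1},\mathbf S_{-j}).$$

The last mutual informations sum over $i\in[n]$ to $I(\mathbf S_j;\Lambda|V,\mathbf S_{-j})$. The segment indices in $\Lambda$ are independent of $(\mathbf S,V)$. Given these indices and $\mathbf S_{-j}$, the only undetermined parts of $\Lambda$ are $\mathbf Y_l$ for $j<l<k$ and the $N_{jk,i}$. By (6), the sum is therefore at most $2nr_j/L$.

Choose the best $j$ for each $i$. (If there is no table $j<k$, use $\Delta_i\le m_k$.) Averaging over $\Omega$ and using $m_k\ge L$ yields

$$\alpha_k\le\frac1n\sum_i\mathsf E\big[1\{X_{k,i}\text{ is light}\}\,\Gamma_{k,i}\big]+\frac{2K+\log(1+1/\delta)}{L}.$$

If $X_{k,i}$ is light, then $F_i\le k$. The event $F_i=k$ contributes $t_k$. The event $F_i=j<k$ contributes at most

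$$\frac1n\sum_i\sum_{x\text{ light}}\Pr[X_{j,i}=x]\,\gamma_{j,i}(x)\le\delta c_j,$$

by (8). This proves (7a). ∎

In the remaining examples, we evaluate quantities conditionally on $Q=q$, and an overbar denotes the average over $q$.

**Example 2.** Take the ladder channel with state $W=(S_0,\dots,S_{K-1})$ and $r_j=L^{2(K-j)}$. Let $X_k=(B_k,D_k)$, where $B_k$ has $r_0$ bits. Add an output $Y_*$, which equals $B_1$ if $B_1=\dots=B_K$ and is an erasure otherwise.

With constant $Q$, the aware region contains the tuple

$$R_k=(1-1/L)\,m_k\quad(k<K),\qquad R_K=m_K.\tag{10}$$

For every $n$, each tuple in the $n$-letter blind region satisfies

$$\frac{R_1}{m_1}+2\sum_{k=2}^K\frac{R_k}{m_k}\le1+O\Big(\frac{\log L}{L}\Big).\tag{11}$$

*Proof.* Let $U$ be a uniform $r_0$-bit word, let every $B_k$ equal $U$, and let the $D_k$ be independent and uniform. For $0\le j<K$, take $V_j=S_j[X_j]$ and $\rho_j=r_j$. Take $V_K$ constant and $\rho_K=0$.

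Then (3c) holds, because $H(V_j)=\rho_j$. The pair $(Y,V)$ determines $X$, so the RHS of (3a) is $m(J)$ and that of (3b) is $r_0+m([K])$. Since $r_k=m_k/L$ for $1\le k<K$, the tuple (10) meets these with equality.

For (11), apply Lemma 1 for each $q$, with $V_0$ in the role of $V$. Given $X_{-k}$, the output $Y_*$ takes at most two values. So (2a) for $J=\{k\}$ gives

$$\frac{R_k}{m_k}\le\bar\alpha_k+\frac{1+\sum_{l>k}m_l}{m_k}=\bar\alpha_k+O(1/L).$$

Put $c=I(V_0;\mathbf W)/(nr_0)$. We have

$$I(\mathbf X,V_0;\mathbf Y)\le n+H(\mathbf X_1)+n\,m([K]),\qquad\log|\mathcal X_1|=(1+1/L)\,r_0.$$

The RHS of (2b) is nonnegative, so (7c) implies $\bar c\le\bar s_1+O(1/L)$.

Since $c_jr_j\le c\,r_0$ and $\delta r_0=1$, it follows that $\delta\sum_j\bar c_j=O(L^{-2})$. By (7a), and by (7b) for $j=0$, the left-hand side of (11) is, up to $O(\log L/L)$, at most

$$\sum_{k\ge1}\bar t_k+\sum_{k\ge2}\bar t_k\le\bar c+1-\bar s_1\le1+O(1/L).\qquad∎$$

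At the tuple (10), the left-hand side of (11) is at least $(2K-1)(1-1/L)$. Also, (11) limits $R_K$ to $(\frac12+o(1))m_K$. Letting $L\to\infty$ proves Theorem 1(c).

## III. The Multi-State Scenario

Consider joint distributions of the form

$$P_Q\Big(\prod_{k=1}^KP_{S_k}P_{X_k|Q}P_{V_k|S_k,X_k,Q}\Big)P_{Y|S,X},\tag{12}$$

and write $V=(V_1,\dots,V_K)$ and $Z_k=(X_k,V_k)$. The aware region $\mathcal R^{\rm ind}_{\rm aw}$ consists of the $R\ge0$ that satisfy, for some such distribution and all $J\subseteq[K]$,

$$R(J)\le f(J):=I(Z_J;Y|Z_{J^c},Q)-\sum_{k\in J}I(V_k;S_k|X_k,Q).\tag{13}$$

Li, Simeone, and Yener [4, Theorem 5] proved that $R\geq0$ is achievable if, with constant $Q$, it satisfies (13) strictly for every nonempty $J$.

The blind region $\mathcal R^{\rm ind}_{\rm bl}$ allows only test channels $P_{V_k|S_k,Q}$ and requires

$$R(J)\le I(X_J;Y|X_{J^c},V,Q)-I(V_J;S_J|V_{J^c},Y,Q),\qquad J\subseteq[K].\tag{14}$$

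For $K=2$ and constant $Q$, these are the inequalities of [3].

For blind test channels, (14) implies (13), as shown in [4, Theorem 3] for $K=2$. Indeed, the subtracted term in (14) equals $\sum_{k\in J}I(V_k;S_k)-I(V_J;V_{J^c},Y)$, and $I(V_J;V_{J^c},Y)\le I(V_J;Y|Z_{J^c})$.

For disjoint $J$ and $J'$, the factorization (12) gives

$$I(Z_J;Y|Z_{J'})-\sum_{k\in J}I(V_k;S_k|X_k)=I(X_J;Y|Z_{J'})-I(V_J;S_J|X_J,Z_{J'},Y).\tag{15}$$

In particular, $f([K])\le I(X;Y|Q)$, so both regions have the sum rate of the MAC without state information.

**Remark 1.** The ratio is again unbounded without $Q$. Take Example 1 with $S_1$ null and $S_2=W$. The choice made there gives $f(J)=\epsilon$ for every nonempty $J$. For blind test channels, (13) and (15) give the two inequalities used there to bound $R_1$, with $V_2$ in place of $V_0$.

**Theorem 2.** *In the multi-state scenario, every channel satisfies*

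$$\mathcal R^{\rm ind}_{\rm bl}\subseteq\mathcal R^{\rm ind}_{\rm aw}\subseteq2^{K-1}\,\mathcal R^{\rm ind}_{\rm bl}.$$

*Conversely, for every $\theta>0$ there is a channel with the following properties. The largest $R_K$ in the capacity region is some $R^*>0$, the aware region attains it with constant $Q$, and every tuple in the blind region has*

$$R_K\le\big(2^{-(K-1)}+\theta\big)R^*.$$

*The channel can be chosen either so that this bound holds for all $n$-letter versions of the blind region, or so that the inputs are binary and each state has at most two bits.*

The constant arises as follows. A blind scheme can imitate an aware description by fixing the describing transmitter's input, but that transmitter then needs a separate slot in which to send the description. If each transmitter must serve the slots of all later ones, the slot lengths are $1,1,2,4,\dots$, counting from the last. The proof shows that cyclic dependencies among the transmitters cannot make matters worse.

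*Proof of the inclusions.* The first inclusion was shown above. For the second, let $R\ge0$ satisfy (13) for a fixed distribution (12).

*Step 1: Elementary blind schemes.* Order the transmitters in any way, relabel them $1,\dots,K$, and partition them into consecutive groups. Let $\ell(k)$ and $u(k)$ be the first and last members of the group of $k$. Define

$$a_k=I(X_k;Y|X_{-k},V_{<\ell(k)}),\qquad d_k=I(V_k;S_k|X_{\le u(k)},V_{<k},Y),$$

$$\xi^k=a_k\mathbf 1_k-\sum_{j<\ell(k)}d_j\mathbf 1_j.$$

The signed vector $\xi^k$ satisfies (14) for a blind distribution. To see this, use the time-sharing variable $(Q,X_{-k})$, keep $V_j$ for $j<\ell(k)$, and make the other descriptions constant. The first term in (14) is then $a_k1\{k\in J\}$. By the chain rule, the second term is at most

$$\sum_{j\in J,\ j<\ell(k)}\big(H(V_j|X_{\le u(j)},V_{<j},Y)-H(V_j|S_j,X_j)\big)=\sum_{j\in J,\ j<\ell(k)}d_j,$$

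where we used $u(j)<k$.

Let $\Xi$ be the finite set of all these vectors, over all orders, partitions, and $k$. By time-sharing, every nonnegative vector dominated by a convex combination of $\Xi$ is in $\mathcal R^{\rm ind}_{\rm bl}$. The set $\operatorname{conv}(\Xi)-\mathbb R_+^K$ is closed and convex. By separation and continuity, it suffices to show that every strictly positive $\mu$ satisfies

$$\mu\cdot R\le2^{K-1}\sigma,\qquad\sigma:=\max_{\xi\in\Xi}\mu\cdot\xi.\tag{16}$$

Note that $\sigma\ge0$, since the vectors of a first group are nonnegative.

*Step 2: Slot lengths.* Relabel so that $\mu_1\le\dots\le\mu_K$. Set $\beta_K=1$ and, for $j=K-1,\dots,1$,

$$\beta_j=\min\Big\{\sum_{k>j}\beta_k,\ \frac{\beta_{j+1}\mu_{j+1}}{\mu_j}\Big\}.$$

Then $\beta_1\ge\dots\ge\beta_K=1$ and $\sum_k\beta_k\le2^{K-1}$. The weights $\nu_k=\beta_k\mu_k$ are nondecreasing and satisfy $\nu_k\ge\mu_k$.

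Group together the transmitters with equal $\nu_k$. If $u(j)<K$, then $\nu_{u(j)}<\nu_{u(j)+1}$, so the minimum that defines $\beta_{u(j)}$ equals its first entry. Hence, for all $j$,

$$\sum_{k>u(j)}\beta_k\le\beta_{u(j)}\le\beta_j.\tag{17}$$

*Step 3: Comparison.* Put

$$v_k=I(Z_k;Y|Z_{<k})-I(V_k;S_k|X_k),$$

so that $f([k:K])=\sum_{l\ge k}v_l$. We sum by parts, as in the greedy evaluation of a MAC polymatroid [10]. With $\nu_0=0$,

$$\mu\cdot R\le\nu\cdot R=\sum_k(\nu_k-\nu_{k-1})R([k:K])\le\sum_k\nu_kv_k.$$

For a group $J=[\ell:u]$, (15), the chain rule, and the independence of the inputs give

$$\sum_{k\in J}v_k=I(X_J;Y|Z_{<\ell})-\sum_{k\in J}d_k\le\sum_{k\in J}(a_k-d_k).$$

Since $\nu$ is constant on groups, $\mu\cdot R\le\sum_k\nu_k(a_k-d_k)$. On the other hand, by (17),

$$2^{K-1}\sigma\ge\sum_k\beta_k\,\mu\cdot\xi^k=\sum_k\nu_ka_k-\sum_j\mu_jd_j\sum_{k>u(j)}\beta_k\ge\sum_k\nu_k(a_k-d_k).$$

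This proves (16). ∎

The converse part follows from the next two examples. Both use the following observations.

First, if $k$ is the largest element of $J$, then the chain rule and the independence of the $Z_l$ give $f(J)\ge f(\{k\})+\sum_{l\in J\setminus\{k\}}v_l$. Therefore

$$v_l\ge0\ \ (l<K),\quad f(\{k\})\ge R^*\ \ (k\in[K])\quad\Longrightarrow\quad f(J)\ge R^*\ \ (J\ne\emptyset).\tag{18}$$

If this holds with constant $Q$ and $R^*>0$, then $R^*\mathbf 1_K$ is in the aware region and, by [4], in the capacity region.

Second, for real numbers $\tau_1,\dots,\tau_K$ and $\eta$,

$$\sum_k\tau_k\le1+\eta,\quad\sum_{k>j}\tau_k\le\tau_j+\eta\ \ (j<K)\quad\Longrightarrow\quad\tau_K\le2^{-(K-1)}+\eta.\tag{19}$$

Indeed, the numbers $T_j=\sum_{k\ge j}\tau_k-\eta$ satisfy $T_1\le1$ and $T_j\ge2T_{j+1}$.

**Example 3.** Take the ladder channel with $X_k=D_k$ and $r_j=m_j$. Transmitter $j<K$ knows the table $S_j$ strictly causally, and $S_K$ is null. Then $R^*=m_K$ is attained in the aware region, whereas every $n$-letter blind region has

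$$R_K\le\big(2^{-(K-1)}+O(\log L/L)\big)\,m_K.$$

*Proof.* No code has $R_K>\log|\mathcal X_K|=m_K$. Take uniform inputs, $V_j=S_j[X_j]$ for $j<K$, and $V_K$ constant. The pair $(Y,Z_{<k})$ determines $X_k$. Hence $f(\{K\})=m_K$, and $v_l\ge0$ for $l<K$. For $k<K$, given $X$ and $V_{-k}$, the output $Y_K$ reveals $m_K$ bits of $V_k$. By (15), $f(\{k\})\ge m_K$. So (18) applies.

For a blind $n$-letter distribution, apply Lemma 1 for each $q$, with $U$ constant. Here $c_j=I(V_j;\mathbf S_j)/(nm_j)$ and $\alpha_k\le1$. The pair $(V_k,Z_{>k})$ is independent of $(Z_{<k},\mathbf X_k,\mathbf A,\mathbf Y_{\le k})$, so

$$I(Z_{\ge k};\mathbf Y|Z_{<k})\le nm_k\alpha_k+n\sum_{l>k}m_l.$$

Inequality (13) for $J=[k:K]$ now gives $R_K\le m_K\bar\alpha_K$ and

$$\bar c_k\le\bar\alpha_k+2/L\le2,\qquad k<K.$$

By (7a) and (7b), the numbers $\tau_k=\bar t_k$ satisfy the hypotheses of (19) with $\eta=O(\log L/L)$. The claim follows from (19) and (7a). ∎

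The last example uses the input and state alphabets of [1, Example 1]. Rare events take over the role of the long words.

**Example 4.** Let the inputs be binary. For $j<K$, let $S_j=(S_j[0],S_j[1])$ consist of two IID fair bits, and let $S_K$ be null. Put $N_j=S_j[X_j]$ and $N=(N_1,\dots,N_{K-1})$. For $0<\epsilon\le1/4$, set

$$p_k=\epsilon^k,\qquad w_j=p_j-\sum_{k>j}p_k\ge(1-2\epsilon)p_j.$$

The channel independently draws a mode $G$, and the receiver sees $G$ and the following.

| Mode | Probability | Observation |
|---|---|---|
| talk $k$, for $k\in[K]$ | $p_k$ | $X_k\oplus N_1\oplus\dots\oplus N_{k-1}$ and $N_{\ge k}$ |
| hide $j$, for $j<K$ | $w_j$ | $N_{-j}$ |
| idle | the remainder | $N$ |

Then $R^*=p_K$ is attained in the aware region, whereas the blind region has

$$R_K\le\big(2^{-(K-1)}+O(\epsilon^{1/3})\big)\,p_K.$$

*Proof.* Even if the receiver is given the states and the other messages, Transmitter $K$ faces a binary erasure channel of capacity $p_K$. So no code has $R_K>p_K$.

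Take IID fair inputs, $V_j=N_j$ for $j<K$, and $V_K$ constant. Then $I(X_k;Y|Z_{<k})\ge p_k$. For $l<K$, the bit $N_l$ is displayed except with probability $w_l+\sum_{k>l}p_k=p_l$. By (15), $v_l\ge0$. Given $X$ and $N_{-k}$, the output determines $N_k$ except in mode hide $k$. So $f(\{k\})\ge p_k-w_k\ge p_K$ for $k<K$, and $f(\{K\})=p_K$. Thus (18) applies.

Now fix a blind distribution, condition on $Q=q$, and define

$$\pi_k=\min_x\Pr[X_k=x],\qquad g_j=\max_xI(V_j;S_j[x]\,|\,S_j[1-x]),$$

$$\alpha_k=\min\{h(\pi_k),g_1,\dots,g_{k-1}\}.$$

We bound the two terms of (15) for $J=[k:K]$ and $J'=[k-1]$.

The pair $(N,Z_{<k})$ is independent of $X_{\ge k}$. Hence only the modes talk $l$ with $l\ge k$ carry information about $X_{\ge k}$, and each carries at most one bit. Mode talk $k$ carries at most $h(\pi_k)$. For each $j<k$, it also carries at most $1-H(N_j|X_j,V_j)\le g_j$. Therefore

$$I(X_{\ge k};Y|Z_{<k})\le p_k\alpha_k+\sum_{l>k}p_l.\tag{20}$$

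Next let $k<K$, and let $x$ attain the maximum in $g_k$. Condition on a value of $(X,G)$ for which $X_k\ne x$ or $G$ is hide $k$. Then $(V_{<k},Y)$ is a function of $S_k[1-x]$ and of variables independent of $(S_k,V_k)$. For such a value,

$$I(V_k;S_k|V_{<k},Y)\ge I(V_k;S_k)-I(V_k;S_k[1-x])=g_k.$$

These values have probability at least $\max\{\pi_k,w_k\}$, so

$$I(V_{\ge k};S_{\ge k}|X,V_{<k},Y)\ge\max\{\pi_k,w_k\}\,g_k.\tag{21}$$

Since $0\le R([k:K])\le f([k:K])$, (20) and (21) give $R_K\le p_K\bar\alpha_K$ and

$$\bar g_k\le\bar\alpha_k+O(\epsilon),\qquad\overline{\pi_kg_k}\le2\epsilon,\qquad k<K.\tag{22}$$

Put $\zeta=\sum_{k<K}\min\{h(\pi_k),g_k\}$. Since $h(\pi)\le2\sqrt\pi$, the $k$-th summand is at most $(4\pi_kg_k)^{1/3}$. By (22) and Jensen's inequality, $\bar\zeta=O(\epsilon^{1/3})$.

For $k<l$, we have $\min\{\alpha_k,\alpha_l\}\le\min\{h(\pi_k),g_k\}\le\zeta$. So at most one $\alpha_k$ exceeds $\zeta$, and

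$$\sum_k\alpha_k\le1+K\zeta,\qquad\sum_{k>j}\alpha_k\le g_j+K\zeta.$$

Average over $q$ and use (22). The numbers $\tau_k=\bar\alpha_k$ satisfy the hypotheses of (19) with $\eta=O(\epsilon^{1/3})$, which proves the claim. ∎

Examples 3 and 4 complete the proof of Theorem 2.

**Remark 2.** The blind upper bounds in both examples use only (13). They therefore also hold for the joint decoder of [4] when its test channels are blind. The exponential gain is due to the dependence of the descriptions on the codewords.

## IV. Summary

We have determined the worst-case size of the two strict inclusions proved in [1]. For the original two-user bounds, the ratio is unbounded. With coded time-sharing, it is $2K-1$ for a common state and $2^{K-1}$ for independent states, hence $3$ and $2$ for two transmitters. Multi-letter blind descriptions do not reduce these constants.

These factors compare inner bounds. In Examples 3 and 4, the loss is also a loss against the capacity region, but we do not claim that the aware bounds approximate the capacity region in general. Our single-state construction uses growing alphabets, and the worst-case ratio for fixed alphabets in that scenario remains open.
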